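\documentclass[10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\title{Equivalence of stochastic and deterministic policy gradients\\ in the same MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stochastic policy can be traded for a deterministic policy with the same gradient, provided the MDP is rebuilt with new controls, costs and dynamics. We show that when the dynamics have no atoms and depend smoothly on the control, the MDP can be left unchanged. Given a smooth parametric policy with positive density and any compact set of parameters, we construct a smooth deterministic policy with the same parameters and exactly the same performance on the whole set, for finitely many costs at once. The policy gradients and all higher derivatives therefore agree. The natural gradients also agree, up to a constant factor; in fact the deterministic natural gradient matrix can be any sufficiently large smooth function of the parameters. For Gaussian policies with fixed covariance the factor can be any number above one, and this range is sharp. State-control values can be matched to any accuracy when the dynamics are also continuous in the state, while state values cannot in general be made equal.
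\end{abstract}

\section{Introduction}

Policy gradients in continuous control come in a stochastic form \cite{sutton1999} and a deterministic form \cite{silver2014}. Todorov \cite{todorov2025} proved that every MDP with a stochastic policy is equivalent to a second MDP with a deterministic policy, and He, Mahmood and White \cite{he2026} arrived at the same construction concurrently. The second MDP takes the parameters of the control distribution as its control, and does the sampling itself. So the randomization is still present, and the new control can have as many components as the policy has weights. Here we remove the randomization and keep the original controls, costs and dynamics. For a single policy in an atomless MDP, Feinberg and Piunovskiy \cite{feinberg2019} showed that some measurable deterministic policy has the same performance. That result gives no regularity in the policy parameters, and so it yields no deterministic policy gradient. We replace an entire parametric family by a smooth deterministic family, preserving both the performance function and the metric behind the natural gradient. We begin with a simple family of MDPs which shows what can and cannot be preserved, then give the general construction, and finally apply it to Gaussian policies.

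\section{Background: Policy gradients and natural gradients}

Consider an MDP with state $x \in \R^{n_x}$, control $u \in \R^{n_u}$, transition law $p(\cdot|x,u)$, initial law $p_0$ and discount factor $\gamma \in (0,1)$. The step cost $\ell(x,u) \in \R^{n_\ell}$ may be a vector, which allows constraints as well as an objective. All maps are Borel, ``smooth'' means $C^\infty$, and the norm on signed measures is total variation.

A stationary policy $\sigma(du|x)$ has transition kernel $P(\cdot|x) = \int \sigma(du|x)\, p(\cdot|x,u)$ and mean cost $L(x) = \int \sigma(du|x)\, \ell(x,u)$. Its discounted state measure, value functions and performance are:
\begin{equation}\label{defs}
\rho \equiv p_0 (I-\gamma P)^{-1}, \quad v \equiv (I-\gamma P)^{-1} L, \quad Q(x,u) \equiv \ell(x,u) + \gamma \!\int\! p(dx'|x,u)\, v(x'), \quad J \equiv \!\int\! v \, dp_0
\end{equation}
Marking a second policy with primes, direct substitution gives two standard identities (for the second see \cite{kakade2002}):
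\begin{align}
\rho' - \rho & = \gamma \rho\, (P'-P)(I-\gamma P')^{-1} \label{resolvent} \\
J' - J & = \iint \rho'(dx)\, \sigma'(du|x) \left( Q(x,u) - v(x) \right) \label{difference}
\end{align}

\noindent The subscript $S$ will refer to a stochastic policy with density $\pi(u|x,\theta)$, and $D$ to a deterministic policy $u = \mu(x,\theta)$, where $\theta \in \R^{n_\theta}$. For each component of the cost, the policy gradients are \cite{sutton1999,silver2014}:
\begin{equation}\label{grads}
\begin{aligned}
\nabla_\theta J_S & = \int \rho_S(dx)\, \E_{u \sim \pi} \left[ \nabla_\theta \ln \pi(u|x,\theta)\, Q_S(x,u) \right] \\
\nabla_\theta J_D & = \int \rho_D(dx)\, \nabla_\theta \mu(x,\theta) \left. \nabla_u Q_D(x,u) \right|_{u = \mu(x,\theta)}
\end{aligned}
\end{equation}
The natural gradient is $F^{-1} \nabla_\theta J$, with \cite{kakade2001,silver2014}:
\begin{equation}\label{metrics}
F_S \equiv \int \rho_S(dx)\, \E_{u \sim \pi} \left[ \nabla_\theta \ln \pi \, \nabla_\theta \ln \pi^T \right], \qquad
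F_D \equiv \int \rho_D(dx)\, \nabla_\theta \mu \, M(x) \, \nabla_\theta \mu^T
\end{equation}
Here $M(x)$ is a given positive definite metric on controls, with $M$ and $M^{-1}$ bounded. The choice in \cite{silver2014} is $M = I$, while \cite{todorov2025} uses the inverse noise covariance.

Our assumptions are as follows. Every bound is uniform in $x$, and uniform in $\theta$ on compact sets.
\begin{enumerate}
\item[A1.] The laws $p_0$ and $p(\cdot|x,u)$ are atomless: they give probability zero to each single state.
\item[A2.] The maps $u \mapsto \ell(x,u)$ and $u \mapsto p(\cdot|x,u)$ are smooth, the latter in total variation. Each derivative, including the one of order zero, is bounded by a polynomial in $|u|$.
\item[A3.] The density $\pi$ is positive and smooth in $\theta$. Each $\theta$-derivative of $\ln \pi$ of positive order is bounded by a polynomial in $|u|$. For each $r$ and compact $\Theta$, the integral $\int (1+|u|)^r \sup_{\theta \in \Theta} \pi(u|x,\theta)\, du$ is bounded.
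\end{enumerate}
We assume no continuity in $x$. The transition laws need not have Lebesgue densities, so under-actuated systems with noise only in the controls are included.

Many policies are sampled as $u = g_0(x,\xi,\theta)$, where the seed $\xi$ is a random vector with a fixed law \cite{heess2015}. We call $g_0$ a \emph{reparameterization} of $\pi$ if $\xi$ has all moments, $g_0$ is smooth in $\theta$, and each $\theta$-derivative (including order zero) is bounded by a polynomial in $|\xi|$, uniformly as above. In that case we define:
\begin{equation}\label{W0}
W_0(\theta) \equiv \int \rho_S(dx)\, \E_\xi \left[ \nabla_\theta g_0 \, M(x) \, \nabla_\theta g_0^T \right]
\end{equation}

\subsection{Background notes}

Theorem 1 of \cite{todorov2025} starts from a factorization $\pi(u|x,\theta) = \tilde{\pi}(u|\eta)$ with $\eta = \mu(x,\theta) \in \R^{n_\eta}$. It makes $\eta$ the control, averages $\ell$ and $p$ over $\tilde{\pi}$, and concludes that $P$ and $v$ are unchanged. Hence $J$ and $\nabla_\theta J$ are unchanged.

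Any construction that preserves $P$ must sometimes use very large controls. Take $n_x = n_u = 1$ and:
\begin{equation}\label{bigeta}
x' \sim \mathcal{N}(u,1), \qquad \pi(u|x,\theta) \propto \exp \Big( -\tfrac{1}{2} u^2 + \sum\nolimits_{j=1}^{n_\theta} \theta_j \sin (j u) \Big)
\end{equation}
Distinct parameters give distinct densities, and Gaussian convolution is one-to-one, so $\theta \mapsto P(\cdot|x)$ is one-to-one. If $P(\cdot|x)$ is a function of $x$ and $\eta$, then $\theta \mapsto \eta$ is one-to-one as well. When this map is continuous, invariance of domain forces $n_\eta \geq n_\theta$. Our construction handles the same example with the original scalar control.

We will use four standard facts. Convergence in $C^\infty$ means locally uniform convergence of every derivative, and $\T$ denotes a flat torus of dimension $n_\theta$ with equal periods.

\medskip \noindent \textbf{F1 (Smooth dependence).} Suppose $P(\cdot|x)$ and $L(x)$ are smooth in a finite-dimensional parameter, with all derivatives locally bounded uniformly in $x$. By Taylor's theorem they are smooth in the supremum norm over $x$. Since $\|(I-\gamma P)^{-1}\| \leq (1-\gamma)^{-1}$, it follows from (\ref{defs}) that $\rho, v, J$ are smooth, with derivative bounds depending only on $\gamma$ and the given bounds. Also $\partial J = \rho\,(\partial L + \gamma\, \partial P\, v)$. This justifies (\ref{grads}) for the policies in our theorem, and shows that $F_S$ and $W_0$ are smooth.

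\medskip \noindent \textbf{F2 (Arzel\`a--Ascoli).} If smooth functions converge to a smooth function on a dense set, and each derivative is locally bounded uniformly along the sequence, then they converge in $C^\infty$.

\medskip \noindent \textbf{F3 (Stability of implicit functions).} Let $V$ be a Euclidean space, $Y$ a manifold, and $f_n \to f$ in $C^\infty$ as maps $Y \times V \to V$. Suppose $f(y,0) = 0$ and $\partial_b f(y,0)$ is invertible for all $y$. Then on any relatively compact open subset of $Y$, for large $n$ there are smooth $b_n$ with $f_n(y,b_n(y)) = 0$, and $b_n \to 0$ in $C^\infty$. Indeed $b \mapsto b - \partial_b f(y,0)^{-1} f_n(y,b)$ is eventually a contraction of any sufficiently small ball, uniformly in $y$. Convergence of the derivatives follows by differentiating the equation.

\medskip \noindent \textbf{F4 (Nash's theorem).} A map $z : \T \to \R^N$ is \emph{free} if the vectors $\partial_i z$ and $\partial_{ij} z$, $i \leq j$, are linearly independent at every point. There is an $N$, depending only on $n_\theta$, such that every smooth positive definite matrix function on $\T$ equals $(\partial_i z \cdot \partial_j z)$ for a smooth free $z$. Without the word ``free'' this is the embedding theorem of \cite{nash1956}. To obtain freeness, take the map listing the sines and cosines of $\kappa \theta_i$ and $\kappa(\theta_i + \theta_j)$, where $2\pi/\kappa$ is the period. This map is free. Scale it down until its metric is smaller than the given one, and append a Nash embedding of the difference.

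\section{Equivalence and its limits in a simple family of MDPs}

In this section $x,u,\theta$ are scalars, $M = 1$ and $\Theta = [-2,2]$. The states are independent, and the stochastic policy is a shifted Gaussian:
\begin{equation}
p(\cdot|x,u) = p_0 = \mathcal{N}(0,1), \qquad \pi(\cdot|x,\theta) = \mathcal{N}(\theta,1)
\end{equation}
Every policy then has $\rho = p_0/(1-\gamma)$, $v = L + \gamma J$ and $Q = \ell + \gamma J$. Also $F_S = 1/(1-\gamma)$.

\subsection{Using the state as the source of noise}

Suppose the cost does not depend on the state. Under the deterministic policy $\mu(x,\theta) = \theta + x$ the control has the same law as under $\pi$, and $\nabla_\theta \mu = 1$. Therefore $J_D = J_S$, $F_D = F_S$ and $Q_D = Q_S$. The MDP was not modified: the policy simply read a random number from the state. In general the state affects costs and transitions, so we will have to read this number from fine details of the state, and then cancel the remaining error.

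\subsection{What cannot be preserved}

\begin{proposition}\label{limits} In the above family, with costs satisfying A2:
\begin{enumerate}
\item[(a)] There is a cost such that, if $\mu$ is continuous in $\theta$ and $J_D = J_S$ on $\Theta$, then at no state $x$ do the functions $v_D(x,\cdot)$ and $v_S(x,\cdot)$ coincide on $\Theta$.
\item[(b)] With the same cost and $p_0$ replaced by a point mass, no $\mu$ continuous in $\theta$ has $J_D = J_S$ on $\Theta$.
\item[(c)] There is a cost with two components such that no $\mu$ continuously differentiable in $\theta$ has both $J_D = J_S$ and $F_D \leq F_S$ on $\Theta$.
\end{enumerate}
\end{proposition}

\noindent \textbf{Proof.} Let $\ell(u) = u^3 - 3u$, whose mean under $\pi$ is $\theta^3$. A counterexample to (a) or (b) would give a state $x$ with $\ell(\mu(x,\theta)) = \theta^3$ on $\Theta$. Then $\ell$ is one-to-one on the interval $\mu(x,\Theta)$. Since $\theta^3$ takes the values $\pm 8$, this interval contains $[-2,2]$. But $\ell(-1) = \ell(2)$, a contradiction.

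For (c), let $c_1, c_2, \ldots$ list the functions $\cos(qx)$ and $\sin(qx)$ with rational $q$, each infinitely often. Set $\omega_j = 1 + 1/j$ and:
\begin{equation}
\ell(x,u) = \Big( u, \ \sum\nolimits_j 2^{-j} c_j(x) \cos(\omega_j u) \Big)
\end{equation}
Suppose $\mu$ has both properties, and let $\E$ denote expectation over $x \sim p_0$. The first component gives $\E \mu = \theta$, while $F_D \leq F_S$ gives $\E (\partial_\theta \mu)^2 \leq 1$. Hence $\int_\Theta \E (\partial_\theta \mu - 1)^2 d\theta \leq 4 - 8 + 4 = 0$, and so $\mu = \theta + h(x)$ for some $h$ and almost all $x$. The second component now gives:
\begin{equation}
\operatorname{Re} \sum\nolimits_j 2^{-j} e^{i \omega_j \theta}\, \E \left[ c_j(x) \big( e^{i \omega_j h(x)} - e^{-\omega_j^2/2} \big) \right] = 0
\end{equation}
on $\Theta$. The frequencies are bounded, so the left side is analytic and vanishes for all real $\theta$. The frequencies $\pm \omega_j$ are distinct, so averaging against $e^{-i\omega_j \theta}$ over long intervals shows that each expectation is zero. Letting $j \to \infty$ with $c_j$ held fixed, we get $\E [ e^{iqx} (e^{ih(x)} - e^{-1/2}) ] = 0$ for all rational $q$. Uniqueness of Fourier transforms gives $e^{ih(x)} = e^{-1/2}$ almost everywhere, which is impossible because the left side has modulus one. $\square$

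\subsection{Summary of constraints on a general result}

For an equivalence which keeps the MDP fixed, these examples show that:
\begin{enumerate}
\item Equality of the state value functions cannot be required.
\item The atomless assumption A1 cannot be dropped.
\item If $F_D = \lambda F_S$ is to hold for all Gaussian policies with fixed covariance $\Sigma$ and $M = \Sigma^{-1}$, then $\lambda > 1$.
\end{enumerate}

\section{General construction of an equivalent deterministic policy}

Before stating the result we explain the idea. Divide the state space into small cells, draw one random seed for each cell, and freeze the seeds. This gives a deterministic policy. In an atomless MDP a trajectory is unlikely to visit the same cell twice within the effective horizon, so the frozen seeds act almost like fresh ones.

To get exact equalities we give the policy two groups of auxiliary parameters, and later make them functions of $\theta$. The first group, $b$, can move the performance in every feasible direction, and is used to cancel the error in $J$. The second group, $z$, shifts the phase of a small oscillation added to the control. It has almost no effect on performance, but it contributes to $F_D$. Choosing $z(\theta)$ so that $F_D$ takes prescribed values is then an isometric embedding problem.

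\begin{theorem}\label{main}
Assume A1--A3, and let $\Theta \subset \R^{n_\theta}$ be compact. There is a constant $w$ with the following property. For every smooth symmetric matrix function $G(\theta)$ with $G \succ wI$ on $\Theta$, there is a deterministic policy $\mu : \R^{n_x} \times \R^{n_\theta} \to \R^{n_u}$ in the same MDP such that:
\begin{equation}\label{result}
J_D(\theta) = J_S(\theta), \qquad F_D(\theta) = G(\theta)
\end{equation}
for all $\theta$ in a neighborhood of $\Theta$. This policy is jointly smooth in $(x,\theta)$, and it is bounded together with each of its $\theta$-derivatives. Moreover:
\begin{enumerate}
\item[(a)] If $\pi$ has a reparameterization, the condition $G \succ wI$ can be replaced with $G \succ W_0$.
\item[(b)] Suppose $(x,u) \mapsto p(\cdot|x,u)$ is continuous in total variation. Given $\varepsilon > 0$ and a compact set $\mathcal{C}$ of state-control pairs, we can also require $|Q_D - Q_S| \leq \varepsilon$ on $\mathcal{C} \times \Theta$. The constant $w$ may then depend on $\varepsilon$, while the condition in (a) is unchanged.
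\end{enumerate}
\end{theorem}

\noindent \textbf{Proof.} Place $\Theta$ inside a large cube, and identify opposite faces to obtain a torus $\T$. Choose a smooth $\chi : \T \to \R^{n_\theta}$ which is the identity near $\Theta$, and replace $\theta$ with $\chi(\theta)$ in $\pi$ and $g_0$. The assumptions are preserved, so we can work on $\T$ and regard the final policy as periodic in $\theta$. Fix $N$ as in F4.

Call a stationary policy \emph{admissible} if every moment of its control is bounded uniformly in $x$. Let $V \subseteq \R^{n_\ell}$ be the span of the differences between performances of admissible policies. All policies used below are admissible, so all performance errors lie in $V$. If $V = \{0\}$, the parameter $b$ is simply absent.

\subsubsection*{Step 1: Directions that correct the performance}

\begin{lemma}\label{directions}
There is a smooth, compactly supported family of linear maps $\Phi(x,u,\theta) : V \to \R^{n_u}$ with the following property. If $\bar{J}(\theta,b)$ is the performance of the policy which draws $u \sim \pi(\cdot|x,\theta)$ and applies $u + \Phi(x,u,\theta)\, b$, then $\partial_b \bar{J}(\theta,0)$ is the identity on $V$ for all $\theta \in \T$.
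\end{lemma}

\noindent \emph{Proof.} Let $\psi(x,u) \in \R^{n_u}$ be smooth and compactly supported, and apply the control $u + t \psi(x,u)$. By F1, the derivative of the performance at $t = 0$ is:
\begin{equation}
D_\theta \psi = \iint \rho_S(dx)\, \pi(u|x,\theta)\, \nabla_u Q_S(x,u)^T \psi(x,u)\, du
\end{equation}
It lies in $V$ and is continuous in $\theta$. We claim that for each $\theta$ these vectors span $V$.

Suppose $c \in V$ is orthogonal to all of them. Then the finite vector measure $\nabla_u (c \cdot Q_S)\, \pi \, du\, \rho_S(dx)$ is zero. Since $\pi > 0$ and $Q_S$ is smooth in $u$, the function $c \cdot Q_S(x,\cdot)$ is constant for $\rho_S$-almost all $x$. Averaging over $\pi$ shows that the constant is $c \cdot v_S(x)$.

Next let $\rho_S(B) = 0$. From $\rho_S = p_0 + \gamma \rho_S P_S$ we get $p_0(B) = 0$, and $\int \pi(u|x,\theta)\, p(B|x,u)\, du = 0$ for $\rho_S$-almost all $x$. For such $x$, positivity of $\pi$ and continuity of $p$ in $u$ give $p(B|x,u) = 0$ for every $u$. By induction on time, the state at each step under any policy has a law absolutely continuous with respect to $\rho_S$. Thus $\rho' \ll \rho_S$ for every admissible policy, and (\ref{difference}) gives $c \cdot (J' - J_S) = 0$. So $c$ is orthogonal to $V$, and $c = 0$. This proves the claim.

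Spanning is an open condition in $\theta$. By compactness, a single finite list $\psi_1, \ldots, \psi_d$ works on all of $\T$. The map $D = (D_\theta \psi_1, \ldots, D_\theta \psi_d) : \R^d \to V$ is onto and smooth in $\theta$. Take $\Phi = (\psi_1, \ldots, \psi_d)\, D^T (D D^T)^{-1}$. $\square$

\subsubsection*{Step 2: A sampler with auxiliary parameters}

Write $a = (\theta,z,b) \in \T \times \R^N \times V$. A \emph{bounded sampler} is a policy $u = g(x,\xi,a)$ with a fresh seed $\xi$ at each step, where $g$ is smooth in $a$, and each $a$-derivative (including order zero) is bounded uniformly in $x,\xi$ and locally uniformly in $a$. Along with $\rho_g, J_g, Q_g$ it has the matrix:
\begin{equation}
F_g(a) \equiv \int \rho_g(dx)\, \E_\xi \left[ \nabla_a g \, M(x)\, \nabla_a g^T \right]
\end{equation}
When $g$ does not depend on the seed, this is the deterministic matrix in (\ref{metrics}).

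\begin{lemma}\label{sampler}
For each $\varepsilon > 0$ there are a bounded sampler $g$ and a smooth matrix function $W(\theta)$ such that, at every point $(\theta,z,0)$:
\begin{enumerate}
\item[(i)] $J_g = J_S(\theta)$, the map $\partial_b J_g : V \to V$ is invertible, and $|Q_g - Q_S| \leq \varepsilon/2$ for all $x,u$;
\item[(ii)] the $(\theta,z)$ block of $F_g$ is $\operatorname{diag}(W(\theta), I_N)$.
\end{enumerate}
If $\pi$ has a reparameterization, $W$ can be taken arbitrarily close to $W_0$, uniformly on $\T$.
\end{lemma}

\noindent \emph{Proof.} We first define bounded samplers $g_k(x,\xi,\theta)$ which approximate $\pi$. If a reparameterization is given, let $g_k = g_0(x, \xi 1_{\{|\xi| \leq k\}}, \theta)$.

Otherwise, let $r_k(u)$ round each coordinate of $u$ toward zero to a multiple of $1/k$, and clip it to $[-k,k]$. Then $|r_k(u)| \leq |u|$ and $|r_k(u) - u| \leq C(1+|u|^2)/k$. List the values of $r_k$ as $u_1, \ldots, u_{N_k}$, and let $c_i(x,\theta)$ be the probability under $\pi$ that $r_k(u) \in \{u_1, \ldots, u_i\}$. Let $\operatorname{st} : \R \to [0,1]$ be a smooth step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\xi$ uniform on $[0,1]$ and $\delta_k = 2^{-k}/(N_k - 1)$, set:
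\begin{equation}
g_k(x,\xi,\theta) \equiv u_1 + \sum_{i=1}^{N_k - 1} (u_{i+1} - u_i) \operatorname{st} \left( \frac{\xi - (1-2^{-k})\, c_i(x,\theta)}{\delta_k} - (i-1) \right)
\end{equation}
By A3 this is a bounded sampler. Its transitions occupy non-overlapping subintervals of $[0,1]$, each of length $\delta_k$. So its law is a mixture of the law of $r_k(u)$, with weight $1 - 2^{-k}$, and a law on $[-k,k]^{n_u}$ which does not depend on $x,\theta$, with weight $2^{-k}$.

In both cases, enlarge the seed with independent variables $\omega$ uniform on $\{-1,1\}^N$ and $\varphi$ uniform on $[0,2\pi]$. Let $e(x)$ be the positive multiple of the first coordinate vector with $e^T M e = 1 - \gamma$. Define:
\begin{equation}\label{ghat}
\hat{g}_k \equiv g_k + \Phi(x,g_k,\theta)\, b + \frac{\sqrt{2}}{k} \sin(k\, \omega \cdot z + \varphi)\, e(x)
\end{equation}
Since the phase is uniform, the law of $\hat{g}_k$ does not depend on $z$. Let $P_k, L_k, J_k$ be its kernel, mean cost and performance, as functions of $(\theta,b)$.

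Each derivative of $P_k$ and $L_k$ is locally bounded, uniformly in $x$ and $k$. In the reparameterized case this follows from A2 and the moments of $\xi$. In the other case we use the mixture representation. Derivatives then fall only on $\pi(u|x,\theta)$ and, through $p$ and $\ell$, on the shift $\Phi b$. The first mixture component is controlled by A2 and A3, and the second contributes at most $2^{-k}$ times a polynomial in $k$.

The same bounds and the mean value theorem show that $P_k$ and $L_k$ converge to the kernel and mean cost of the policy in Lemma \ref{directions}, uniformly in $x,\theta$ and bounded $b$. By (\ref{resolvent}), F1 and F2, $J_k \to \bar{J}$ in $C^\infty$. Applying F3 to $J_k - J_S$ gives smooth $b_k(\theta)$, tending to zero in $C^\infty$, with $J_k(\theta,b_k(\theta)) = J_S(\theta)$.

Let $g$ be $\hat{g}_k$ with $b$ replaced by $b_k(\theta) + b$. At $b = 0$, as $k \to \infty$ we have $\partial_b J_g \to I$, $\rho_g \to \rho_S$ in total variation, and $v_g \to v_S$ in the supremum norm, all uniformly in $\theta$. This gives (i) for large $k$.

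For (ii), note that $\nabla_\theta g$ does not involve $z, \omega, \varphi$, and that:
\begin{equation}
\nabla_z g = \sqrt{2} \cos(k\, \omega \cdot z + \varphi)\, \omega\, e(x)^T
\end{equation}
Averaging over $\varphi$ makes the mixed block vanish. The $z$ block is $I_N$, because $\E [\omega \omega^T] = I_N$ and $\rho_g$ has mass $1/(1-\gamma)$. The $\theta$ block does not depend on $z$; this is $W(\theta)$.

In the reparameterized case, at $b=0$ we have $|\nabla_\theta g - \nabla_\theta g_k| \leq C \|b_k\|_{C^1} (1 + |\nabla_\theta g_k|)$. The moment bounds give $\E |\nabla_\theta g_k - \nabla_\theta g_0|^2 \to 0$ uniformly in $x,\theta$. Together with $\rho_g \to \rho_S$, this shows that $W \to W_0$ uniformly. $\square$

\subsubsection*{Step 3: Freezing the seeds}

\begin{lemma}\label{freeze}
For every bounded sampler $g$ there are jointly smooth deterministic policies $\mu_n(x,a)$, obeying the same bounds on $a$-derivatives as $g$, whose performances and matrices satisfy $J_n \to J_g$ and $F_n \to F_g$ in $C^\infty$. If $p$ is continuous as in (b), we can also have $Q_n \to Q_g$ locally uniformly in $(x,u,a)$.
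\end{lemma}

\noindent \emph{Proof.} Fix finitely many values of $a$ and finitely many atomless initial laws. We show that $J_g$ and $F_g$ can be approximated to any accuracy for all of these choices at once.

Take a sequence of finite Borel partitions of $\R^{n_x}$ such that any two distinct points lie in different cells from some stage on. For a given partition, draw an independent seed for each cell, and let $h(x)$ be the seed of the cell containing $x$. Set $\mu_h(x,a) = g(x,h(x),a)$.

Consider one value of $a$ and one initial law. Each entry of $J_g$ or $F_g$ has the form $\E \sum_t \gamma^t f(x_t,\xi_t)$ with $f$ bounded. The corresponding entry for $\mu_h$ has the same form, with $\xi_t = h(x_t)$. Truncate both sums to $t < t_0$, which changes them by $O(\gamma^{t_0})$ uniformly in $h$. Call the results $S$ and $S(h)$.

Now run two independent trajectories of length $t_0$ with fresh seeds, one after the other. By A1, each of the $2t_0$ states has an atomless law given everything drawn before it. So the states are almost surely distinct, and the probability $\alpha$ that two of them share a cell tends to zero along our partitions.

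Compare this with two trajectories which use a common random $h$ and are otherwise independent. We may draw the seed of each cell at the moment the cell is first visited. The two experiments can then be coupled to agree unless some cell is visited twice, which has probability $\alpha$. Applying the coupling to the sum along the first trajectory, and to the product of the two sums, gives:
\begin{equation}
\left| \E_h S(h) - S \right| \leq C\alpha, \qquad \left| \E_h [S(h)^2] - S^2 \right| \leq C\alpha
\end{equation}
Hence $S(h) \to S$ in probability. By a union bound, some realization $h$ gives all the required approximations. Fix this $h$.

It remains to smooth $\mu_h$ in $x$. Let $\nu$ be the sum of its discounted measures over our finitely many choices, and let $\delta > 0$. The functions $\mu_h(\cdot,a)$ and $\nabla_a \mu_h(\cdot,a)$, for the chosen $a$, are bounded. So we can partition $\R^{n_x}$ into finitely many nonempty Borel sets $B_j$, on each of which they all vary by at most $\delta$. Pick points $x_j \in B_j$, and compact sets $K_j \subseteq B_j$ which together miss at most $\delta$ of the measure $\nu$. The $K_j$ are disjoint, so there is a smooth partition of unity with $\beta_j = 1$ on $K_j$. Define:
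\begin{equation}
\tilde{\mu}(x,a) \equiv \sum\nolimits_j \beta_j(x)\, \mu_h(x_j,a)
\end{equation}
This is jointly smooth, and as a convex combination it obeys the same bounds as $g$. On $\bigcup K_j$ it is within $\delta$ of $\mu_h$ at the chosen $a$, and so is its $a$-gradient. By A2 and (\ref{resolvent}), with $\mu_h$ as the unprimed policy, each discounted measure changes by $O(\delta)$. Therefore $J$ and $F$ change by $O(\delta)$. This proves the approximation claim.

Apply the claim with accuracy $1/n$ to $p_0$ and the first $n$ points of a dense sequence of parameters, obtaining $\mu_n$. By F1, the derivatives of $J_n$ and $F_n$ are locally bounded uniformly in $n$. So F2 gives convergence in $C^\infty$.

Finally, $(Q(x,u) - \ell(x,u))/\gamma$ is the performance from the atomless initial law $p(\cdot|x,u)$. At stage $n$, include these laws for the first $n$ points of a dense sequence of pairs $(x,u)$. By F1, $v_n$ and $\nabla_a v_n$ are bounded uniformly in $n$ and $x$, locally in $a$. When $p$ is continuous, the functions $Q_n - Q_g$ are therefore equicontinuous on compact sets. They tend to zero on a dense set, and hence locally uniformly. $\square$

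\subsubsection*{Step 4: Correcting the metric}

The next lemma adapts G\"unther's perturbation method \cite{gunther1989}. Here the ambient metric is perturbed, and the solution must remain a graph over $\theta$. For a symmetric matrix $H$ we write $H(y,y') = y^T H y'$.

\begin{lemma}\label{embed}
Let $z_0 : \T \to \R^N$ be smooth and free, with image in an open ball $\mathcal{B}$. Let $H_n$ be smooth symmetric matrix functions on $\T \times \mathcal{B}$ which converge in $C^\infty$ to $H_\infty = \operatorname{diag}(W(\theta), I_N)$. Then for all large $n$ there is a smooth $z : \T \to \mathcal{B}$ whose graph $y(\theta) = (\theta,z(\theta))$ satisfies:
\begin{equation}\label{iso}
H_n|_{y} (\partial_i y, \partial_j y) = W_{ij} + \partial_i z_0 \cdot \partial_j z_0
\end{equation}
\end{lemma}

\noindent \emph{Proof.} Put $z = z_0 + \zeta$ and $K = H_n - H_\infty$. By the product rule, (\ref{iso}) is equivalent to:
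\begin{equation}\label{lin}
\partial_i (\zeta \cdot \partial_j z_0) + \partial_j (\zeta \cdot \partial_i z_0) - 2\, \zeta \cdot \partial_{ij} z_0 + Z_{ij} = 0, \qquad Z_{ij} \equiv \partial_i \zeta \cdot \partial_j \zeta + K|_y (\partial_i y, \partial_j y)
\end{equation}
Both terms of $Z_{ij}$ have the form $S(\partial_i f, \partial_j f)$ with $S(\theta)$ symmetric. When the Laplacian $\Delta$ is applied to such an expression, third derivatives of $f$ appear only in $S(\partial_i \Delta f, \partial_j f)$ and in the same term with $i,j$ exchanged. These can be rewritten using:
\begin{equation}
S(\partial_i \Delta f, \partial_j f) = \partial_i \left[ S(\Delta f, \partial_j f) \right] - (\partial_i S)(\Delta f, \partial_j f) - S(\Delta f, \partial_{ij} f)
\end{equation}
It follows that:
\begin{equation}\label{split}
(1 - \Delta) Z_{ij} = \partial_i A_j + \partial_j A_i + B_{ij}
\end{equation}
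where $A_j$ and $B_{ij} = B_{ji}$ are smooth pointwise functions of $(\theta, \zeta, \partial \zeta, \partial^2 \zeta)$. Each is a fixed quadratic form in $(\partial \zeta, \partial^2 \zeta)$, plus an expression which is linear in $K$ and its first two derivatives evaluated at $y$.

Write $\bar{A} = (1-\Delta)^{-1} A$ and $\bar{B} = (1-\Delta)^{-1} B$. On the flat torus $(1-\Delta)^{-1}$ commutes with derivatives, so $Z_{ij} = \partial_i \bar{A}_j + \partial_j \bar{A}_i + \bar{B}_{ij}$. Thus (\ref{lin}) holds if:
\begin{equation}\label{alg}
\zeta \cdot \partial_j z_0 = -\bar{A}_j, \qquad \zeta \cdot \partial_{ij} z_0 = \tfrac{1}{2} \bar{B}_{ij} \quad (i \leq j)
\end{equation}
By freeness, the linear map of $\zeta$ on the left has a smooth pointwise right inverse $E(\theta)$. So it suffices to find a smooth fixed point of $\Gamma(\zeta) \equiv E\, (-\bar{A}, \tfrac{1}{2} \bar{B})$.

We work in the Sobolev space $\mathcal{H}^s(\T)$ with integer $s > n_\theta/2 + 3$. Its elements are $C^3$, so the above calculation is valid. The space $\mathcal{H}^{s-2}$ is an algebra on which substitution into a smooth function is a smooth operation. On bounded sets, this operation and its derivative are controlled by finitely many derivatives of the outer function. Also, $(1-\Delta)^{-1}$ maps $\mathcal{H}^{s-2}$ boundedly to $\mathcal{H}^s$.

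Let $r \leq 1$ be small enough that $\|\zeta\|_s \leq r$ keeps $z$ in a compact subset of $\mathcal{B}$. On this ball $\Gamma$ is a smooth map into $\mathcal{H}^s$, and the form of $A,B$ gives:
\begin{equation}
\|\Gamma(\zeta)\|_s \leq C r^2 + \epsilon_n, \qquad \|D\Gamma(\zeta)\| \leq C r + \epsilon_n
\end{equation}
Here $C$ does not depend on $n$ or $r$, and $\epsilon_n \to 0$ because $K \to 0$ in $C^\infty$. Choose $r$ with $Cr \leq 1/4$, and then $n$ with $\epsilon_n \leq r/4$. Now $\Gamma$ is a contraction of the ball into its interior, and has a unique fixed point $\zeta$.

Smoothness follows from a standard translation argument. Let $\Gamma_\tau$ be $\Gamma$ with all explicit dependence on $\theta$ shifted by $\tau$. It is jointly smooth in $(\tau,\zeta)$. Translations are isometries of $\mathcal{H}^s$, so $\Gamma_\tau$ is a contraction of the same ball, with fixed point $\zeta(\cdot + \tau)$. By the implicit function theorem, this fixed point is a smooth function of $\tau$ with values in $\mathcal{H}^s$. Evaluating it at $\theta = 0$ shows that $\zeta$ is smooth. $\square$

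\subsubsection*{Step 5: Assembling the policy}

Take $g$ and $W$ from Lemma \ref{sampler}, and let $w$ be the maximum over $\T$ of the largest eigenvalue of $W$. Then $G \succ wI$ implies $G \succ W$ on $\Theta$. In case (a), compactness of $\Theta$ lets us take $W$ so close to $W_0$ that again $G \succ W$ on $\Theta$. Interpolate between $G$ and $W + I$ with a cutoff function, so that $G$ is unchanged near $\Theta$ and $G \succ W$ on all of $\T$. By F4 there is a smooth free $z_0$ with:
\begin{equation}
\partial_i z_0 \cdot \partial_j z_0 = G_{ij} - W_{ij}
\end{equation}
Fix an open ball $\mathcal{B}$ containing its image.

Let $\mu_n$ be the policies from Lemma \ref{freeze}. By Lemma \ref{sampler}(i) and F3, for large $n$ there are smooth functions $b_n(\theta,z)$ on $\T \times \mathcal{B}$, tending to zero in $C^\infty$ and uniformly, with:
\begin{equation}\label{exactJ}
J_n(\theta, z, b_n(\theta,z)) = J_S(\theta) \quad \textrm{for all } \theta, z
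\end{equation}
Let $H_n$ be the pullback of $F_n$ under the map $(\theta,z) \mapsto (\theta,z,b_n(\theta,z))$. By Lemmas \ref{sampler}(ii) and \ref{freeze}, $H_n \to \operatorname{diag}(W,I_N)$ in $C^\infty$. For large $n$, take $z(\theta)$ from Lemma \ref{embed} and define:
\begin{equation}
\mu(x,\theta) \equiv \mu_n \big( x, \theta, z(\theta), b_n(\theta,z(\theta)) \big)
\end{equation}
This policy is smooth, and has the stated bounds because $\T$ is compact. Equation (\ref{exactJ}) gives $J_D = J_S$. By the chain rule $F_D$ is the left side of (\ref{iso}), which equals $G$.

In case (b), $Q_n \to Q_g$ locally uniformly and $b_n \to 0$. So for large $n$, $Q_D$ is within $\varepsilon/2$ of $Q_g|_{b=0}$ on $\mathcal{C} \times \T$, and Lemma \ref{sampler}(i) completes the proof of the theorem. $\square$

\begin{corollary}\label{natural}
Assume A1--A3, and let $F_S \succ 0$ on the compact set $\Theta$. For every sufficiently large constant $\lambda$ there is a smooth deterministic policy in the same MDP such that, on $\Theta$:
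\begin{equation}
\nabla_\theta^j J_D = \nabla_\theta^j J_S \quad (j = 0,1,2,\ldots), \qquad F_D = \lambda F_S
\end{equation}
With the control metric rescaled to $M/\lambda$, the two natural gradients are identical.
\end{corollary}

\noindent This is the theorem with $G = \lambda F_S$. If $F_S$ is singular, the same holds with the damped matrix $F_S + cI$, $c > 0$, in place of $F_S$. Thus exact gradient descent, Newton's method and natural gradient descent generate the same iterates for the two policies, for as long as the iterates remain in $\Theta$.

Since the cost is a vector, we can preserve more by appending components to it. For example, indicator functions of finitely many Borel sets $B_j$ give $\rho_D(B_j) = \rho_S(B_j)$ on $\Theta$. Monomials in $u$ give equality of the discounted control moments up to any fixed order.

\subsection{Application to Gaussian policies}

Let $\pi = \mathcal{N}(m(x,\theta), \Sigma)$ and $M = \Sigma^{-1}$. Suppose $m$ is smooth in $\theta$, and that it and each of its $\theta$-derivatives are bounded uniformly in $x$, locally in $\theta$. Then A3 holds, and $g_0 = m + \Sigma^{1/2} \xi$ with standard normal $\xi$ is a reparameterization. From (\ref{metrics}) and (\ref{W0}):
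\begin{equation}\label{gauss}
W_0 = \int \rho_S(dx)\, \nabla_\theta m\, \Sigma^{-1}\, \nabla_\theta m^T = F_S
\end{equation}
By part (a) of the theorem, Corollary \ref{natural} holds for \emph{every} $\lambda > 1$, in every MDP satisfying A1 and A2. Proposition \ref{limits}(c) gives such an MDP in which it fails for every $\lambda \leq 1$. So the range is sharp.

Now consider the Quadratic-Gaussian family of \cite{todorov2025}, in which this policy drives a simulator $x' = f(x,u)$ with cost $q(x) + u^T r(x) + u^T R u$. The deterministic formulation there moves the entire covariance $\Sigma$ into the dynamics. An arbitrarily small part of it is enough. Suppose $q,r$ are bounded, $p_0$ is atomless, $F_S \succ 0$ on $\Theta$, and the level sets of $f(x,\cdot)$ have Lebesgue measure zero. For $\delta \in (0,1)$ consider the MDP:
\begin{equation}\label{smallnoise}
x' = f(x, u + d), \qquad d \sim \mathcal{N}(0, \delta \Sigma)
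\end{equation}
Its transition law is the image of $\mathcal{N}(u,\delta\Sigma)$ under $f(x,\cdot)$, so A1 holds. Taking images of measures is linear and does not increase total variation, so A2 holds even if $f$ is discontinuous.

In this MDP, the policy $\mathcal{N}(m,(1-\delta)\Sigma)$ has the same state transitions as the original stochastic problem. Its mean step cost differs by the constant $\delta \operatorname{tr}(R\Sigma)$, and its matrix $W_0$ is the original $F_S$ in (\ref{gauss}). Hence for all $\delta \in (0,1)$ and $\lambda > 1$, some smooth deterministic policy in (\ref{smallnoise}) has $\nabla_\theta J_D = \nabla_\theta J_S$ and $F_D = \lambda F_S$ on $\Theta$. The result in \cite{todorov2025} corresponds to $\delta = \lambda = 1$.

\section{Discussion}

We have shown that a stochastic policy class has a smooth deterministic counterpart in the same MDP, with the same performance function and, up to scale, the same natural gradient. The constructions in \cite{todorov2025,he2026}, and their extension in \cite{todorov2025dso}, obtain equality of gradients by changing the MDP. They need no atomless assumption, and they also preserve transitions and state values. Example (\ref{bigeta}) and Proposition \ref{limits} show that none of these three features can be retained once the MDP is fixed. The roles of the two value functions are also exchanged: in \cite{todorov2025} it is $Q$ that differs between the formulations, while here it is $v$.

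The closest result with a fixed MDP is Theorem 2.3 of \cite{feinberg2019}. It states that in an atomless discounted MDP with a bounded reward vector, every performance vector is attained by a measurable deterministic stationary policy. It extends the one-step theorem of Dvoretzky, Wald and Wolfowitz \cite{dww1951}, and was recently generalized to measurable state spaces in \cite{dufour2025}. These results need no smoothness, and treat one policy at a time. Under our regularity assumptions, Theorem \ref{main} adds joint smoothness in the state and parameters, together with exact control of $F_D$. Approximation by smooth policies, without exact equality, is known for controlled diffusions \cite{pradhan2024}.

Several ingredients of the proof are borrowed. Frozen seeds are used in PEGASUS \cite{ng2000}, and noise generated as a function of the state is used for exploration in \cite{ruckstiess2008}. Lemma \ref{directions} plays a role similar to the relative interior arguments in \cite{dufour2025}. The oscillation in (\ref{ghat}) is a random-phase version of Nash's twist \cite{nash1954}, and has the form of a random Fourier feature \cite{rahimi2007}. The splitting (\ref{split}) is G\"unther's idea. Nash's theorem has previously been used to realize a given metric as a Fisher metric \cite{clingman2015}.

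Our result is an existence theorem. The deterministic policy depends on the model and may vary rapidly with the state, and we make no claim about the variance of sampled gradients. We have also not treated non-compact parameter sets, or costs which are unbounded in the state. Within its scope, the theorem shows that randomization does not give an optimization landscape or a natural gradient direction that smooth deterministic policies cannot reproduce. Advantages of stochastic policies in this setting must come from elsewhere, for example from simpler representations or easier estimation.

\end{document}
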